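\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{Online Call Control in Known Networks of Maximum Degree $\Delta$:\\
The Optimal Competitive Ratio Is $\Delta/2^{\Theta(\sqrt{\log\Delta})}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online call control, calls arrive one at a time at the cells of a wireless
network. Each call is either rejected or permanently given a frequency that is
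not in use in its cell or in a neighboring cell. The goal is to accept as many
calls as possible. If every cell has at most $\Delta$ neighbors, both the greedy
strategy and fixed allocation guarantee a competitive ratio of about $\Delta$.
We determine how much better an algorithm can do when it knows the network and
has unlimited computation. As $\Delta$ grows, the optimal ratio for the worst
network of maximum degree $\Delta$ is $\Delta/2^{\Theta(\sqrt{\log\Delta})}$.
The upper bound is attained by a deterministic algorithm in the asymptotic
sense, and by a randomized algorithm, against an oblivious adversary, for every
number of frequencies. The lower bound holds for randomized algorithms, for
every number of frequencies, and even in triangle-free networks. The networks
that witness it are very large and are not geometric. The best earlier bounds
known to us were roughly $\Delta^{0.207}$ from below and $O(\Delta)$ from above.
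\end{abstract}

\textbf{Keywords:} Online algorithms, Call control problem, Bounded-degree
networks, Triangle-free networks, Online independent set

\section{Introduction}

A wireless network that uses frequency division can serve many calls on one
frequency, provided that no two of them lie in the same cell or in interfering
cells. When the spectrum is too small for the demand, the network has to choose
which calls to serve, and it has to do so without knowing the later calls.

There are two basic ways to choose. Fixed allocation colors the cells and
reserves a part of the spectrum for each color. The greedy strategy lets every
cell take any free frequency. In the hexagonal network, Ye, Han and
Zhang~\cite{YHZ} and Chan et al.~\cite{Chan} showed that a combination of the
two beats both. Their algorithms rely on the fact that the operator knows the
interference graph before the first call arrives. We ask what this knowledge is
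worth in general. Does every network admit a plan that is much better than the
two basic strategies, say with ratio $\sqrt\Delta$ in place of $\Delta$? Does it
help if the network is triangle-free?\\

\noindent\textbf{Problem Statement:}

A network is a finite graph $G$ whose vertices are called cells. The algorithm
knows $G$ and the number $\omega$ of frequencies. A sequence $\sigma$ of calls
arrives, each at some cell. On its arrival a call must be rejected or given a
frequency that no accepted call uses in the same cell or in an adjacent cell.
Calls never terminate, and no decision can be changed. The benefit is the number
of accepted calls. For $\omega=1$ this is the online independent set problem in
a graph known in advance.\\

\noindent\textbf{Performance Measure:}

Let $A(\sigma)$ be the benefit of an online algorithm $A$, and let $O(\sigma)$ be
the offline optimum. For given $G$ and $\omega$, the competitive ratio of $A$ is
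$\sup_\sigma O(\sigma)/\E A(\sigma)$. The sequence $\sigma$ does not depend on
the coins of $A$. As in~\cite{Chan}, the \emph{asymptotic} competitive ratio on
$G$ is the upper limit of $O(\sigma)/\E A(\sigma)$ over all $\omega$ and $\sigma$
as $O(\sigma)\to\infty$. We place no restriction on running time.\\

\noindent\textbf{Related Works:}

Pantziou, Pentaris and Spirakis~\cite{PPS} proved that with one frequency the
greedy strategy is $\Delta$-competitive in networks of maximum degree $\Delta$.
A star shows that no deterministic algorithm with one frequency does better.
They also gave randomized algorithms for planar networks and for networks of
bounded arboricity. Fixed allocation has asymptotic ratio at most the chromatic
number. This is at most $\Delta+1$ in general, and at most
$(1+o(1))\Delta/\ln\Delta$ in triangle-free networks~\cite{Molloy}. We know of no
earlier bound of the form $o(\Delta)$ for all networks.

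In the hexagonal network, Caragiannis, Kaklamanis and
Papaioannou~\cite{CKP02,CKP08} obtained randomized ratios $2.651$ and $16/7$. For
deterministic algorithms, the asymptotic ratio $5/2$ of~\cite{YHZ} was improved
to $7/3$ by Chan et al.~\cite{Chan}. The latter paper also gave the upper bound
$9/4$ and the lower bound $5/3$ for triangle-free hexagonal networks.

The closest earlier lower bound is due to Bartal, Fiat and Leonardi~\cite{BFL}.
They constructed $n$-vertex graphs, known to the algorithm, on which randomized
online independent set has ratio $\Omega(n^{1-\log_43})$. This gives roughly
$\Delta^{0.207}$ in terms of the degree. If the graph is \emph{not} known in
advance, a lower bound linear in $\Delta$ is easy; see, for example, De and
Singh~\cite{DS}. That argument does not transfer to our problem, because a fixed
network that contains all of the adversary's choices has exponentially larger
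degree.\\

\noindent\textbf{Our Contributions:}

We show that there are constants $C>c>0$ such that the following statements hold
for all sufficiently large $\Delta$.
\begin{itemize}
\item Every network of maximum degree at most $\Delta$ has a deterministic
algorithm with asymptotic ratio at most $\Delta/2^{c\sqrt{\log\Delta}}$. For every
$\omega$ it also has a randomized algorithm with at most this competitive ratio
(Theorem~\ref{thm:upper}).
\item There is a triangle-free network of maximum degree at most $\Delta$ on
which every randomized algorithm has ratio at least
$\Delta/2^{C\sqrt{\log\Delta}}$, for every $\omega$ and also asymptotically. Its
girth can be made as large as desired (Theorem~\ref{thm:lower}).
\end{itemize}
Thus knowledge of the network always improves on the guarantee $\Delta$ by more
than any power of $\log\Delta$, but it cannot guarantee an improvement by a power
of $\Delta$. Excluding triangles changes at most the constant in the exponent.
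These results concern large degrees and do not improve the constants for the
hexagonal network.

We use several known ideas. The passage from one frequency to many follows
Awerbuch et al.~\cite{AAFLR} and~\cite{PPS}. Our algorithm shares random samples
between cells, as in correlated sampling~\cite{KT}. The lower bound uses random
sequences whose subsequences are almost identically distributed~\cite{JSC}, a
conditioning procedure in the spirit of the spread families of~\cite{ALWZ}, and
random sparsification as in~\cite{AKS}.

\section{Call Control in Networks of Bounded Degree}\label{sec:upper}

Let $G$ have $n$ cells and maximum degree at most $\Delta$. Put
\[
s=\lfloor\sqrt{\ln\Delta}/9\rfloor,\qquad \Lambda=8s,\qquad
\rho=\lceil16\Delta e^{-s/4}\rceil ,
\]
and assume that $s\ge3$.

We begin with one frequency and a random sequence of distinct cells whose
distribution is known. The minimax theorem will remove this assumption. The idea
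is to sample guesses of the final optimum as the sequence unfolds. A requested
cell consults the guesses made at the last moments when its own chance of being
requested was changing. Two adjacent cells that are both requested usually share
most of these moments, and one guess never contains both cells.

Pad the sequence with empty steps to length $n$, and let $\F_t$ be the history of
the first $t$ steps. Let $R$ be the set of requested cells, let $I$ be a maximum
independent subset of $R$ chosen by a fixed rule, and let $N=\E|R|$. The processes
\[
q_v(t)=\Pr(v\in R\mid\F_t),\qquad p_v(t)=\Pr(v\in I\mid\F_t)
\]
are martingales, and $\sum_vq_v(0)=N$. Let $L_v(t)=q_v(t)/q_v(t-1)$, with
$L_v(t)=1$ if the denominator is zero. Then $\E[L_v(t)\mid\F_{t-1}]=1$. For two
such ratios $L,L'$ at step $t$, define
\[
d(L,L')=\tfrac12\E[(\sqrt L-\sqrt{L'})^2\mid\F_{t-1}]
=1-\E[\sqrt{LL'}\mid\F_{t-1}]
\]
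and
\[
\alpha(L,L')=d(L,L')+\ln\frac{L+L'}{2\sqrt{LL'}} ,
\]
with $\alpha=\infty$ if $LL'=0$. Write $\alpha_v(t)=\alpha(L_v(t),1)$ and
$\alpha_{uv}(t)=\alpha(L_u(t),L_v(t))$. These numbers are finite when $u,v\in R$.

\begin{fact}\label{fact:tri}
If $u,v\in R$ and $t\ge1$, then $\alpha_v(t)\le2\alpha_u(t)+2\alpha_{uv}(t)$.
\end{fact}
\begin{proof}
Both terms of $\alpha$ are squares of metrics. This is clear for $d$. The second
term is $\ln\cosh(\frac12\ln(L/L'))$, and $\sqrt{\ln\cosh x}$ is increasing and
subadditive for $x\ge0$, since $x^{-2}\ln\cosh x$ is decreasing.
\end{proof}

For $v\in R$ put $\alpha_v(0)=\infty$ and $\bar\alpha_v(t)=\sum_{j>t}\alpha_v(j)$.
For $0\le t\le n$ define
\[
k_v(t)=\min\{\alpha_v(t),(\Lambda-\bar\alpha_v(t))_+\},\qquad
w_v(t)=\begin{cases}2\min\{\alpha_v(t),\Lambda\}&\text{if }\bar\alpha_v(t)<3\Lambda,\\
0&\text{otherwise.}\end{cases}
\]
In $\{0,\dots,n\}\times[0,2\Lambda)$, let $K_v=\{(t,y):y<k_v(t)\}$ and
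$W_v=\{(t,y):y<w_v(t)\}$. Writing $|\cdot|$ for total length, we have
\[
K_v\subseteq W_v,\qquad |K_v|=\Lambda,\qquad |W_v|\le8\Lambda .
\]
After $v$ arrives, $\alpha_v(t)=0$. Hence $K_v$ and $W_v$ are known when $v$
arrives, and they involve no later step.

Call two requested cells $u,v$ \emph{tied} if $\sum_{t\ge1}\alpha_{uv}(t)\le2s$.

\begin{lem}\label{lem:tied}
The probability that $u$ and $v$ are both requested but are not tied is at most
$e^{-s}(q_u(0)+q_v(0))/2$. If they are tied, then $|K_v\setminus W_u|\le\Lambda/2$.
\end{lem}
\begin{proof}
The products $\prod_t e^{d(L_u(t),L_v(t))}\sqrt{L_u(t)L_v(t)}$ and
$\prod_t(L_u(t)+L_v(t))/2$ have expectation at most $1$, and so does their
geometric mean. If $u,v\in R$, this mean equals
$\exp(\frac12\sum_t\alpha_{uv}(t))/\sqrt{q_u(0)q_v(0)}$. Markov's inequality
gives the first statement.

Suppose that $u,v$ are tied and $k_v(t)>0$. Fact~\ref{fact:tri} gives
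$\bar\alpha_u(t)\le2\bar\alpha_v(t)+4s<3\Lambda$. If $t=0$, then
$k_v(0)\le\Lambda\le w_u(0)$. If $t\ge1$, then
$k_v(t)\le\min\{\alpha_v(t),\Lambda\}\le w_u(t)+2\alpha_{uv}(t)$. Summing over $t$
yields $|K_v\setminus W_u|\le4s=\Lambda/2$.
\end{proof}

Put $p_*=e^{-8\Lambda}$. A requested cell $v$ is \emph{regular} if $p_v(t)\ge p_*$
whenever $k_v(t)>0$. This can be checked when $v$ arrives.

\begin{lem}\label{lem:regular}
The expected number of regular cells is at least $\E|I|-3e^{-s}N$.
\end{lem}
\begin{proof}
Fix $v$. Let $\gamma=e^{-7\Lambda}$, and let $\tau$ be the first step with
$q_v(\tau)\ge\gamma$. Such a step exists if $v\in R$. If $v\in I$ is not regular,
then one of the following events occurs, since otherwise
$p_v(t)\ge e^{-2s}\gamma\ge p_*$ whenever $k_v(t)>0$. We show that each has
probability at most $e^{-s}q_v(0)$.
\begin{enumerate}
\item \emph{$v\in I$, and $p_v(t)<e^{-s}q_v(t)$ for some $t$.} Apply optional
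stopping to both martingales at the first such $t$.

\item \emph{$v\in R$, and $q_v(t)<e^{-s}\gamma$ for some $t>\tau$.} Stopping at the
first such $t$ bounds the probability by
$e^{-s}\gamma\Pr(\tau<\infty)\le e^{-s}q_v(0)$.

\item \emph{$v\in R$, and $\bar\alpha_v(t)<\Lambda$ for some $t<\tau$.} Then
$\bar\alpha_v(\tau)<\Lambda$ and $\alpha_v(\tau)<\Lambda$. The latter gives
$L_v(\tau)<4e^{2\Lambda}$, so $q_v(\tau)<4\gamma e^{2\Lambda}$.

For any step $j$, write $L=L_v(j)$ and $d=d(L,1)$. We have
\[
L^{3/2}e^{-2\alpha_v(j)}\le e^{-2d}\frac{2L^2}{1+L}
=e^{-2d}\Big(\frac{3L-1}2+\frac{(L-1)^2}{2(1+L)}\Big)
\le e^{-2d}\Big(\frac{3L-1}2+(\sqrt L-1)^2\Big).
\]
Given $\F_{j-1}$, the last expression has expectation $e^{-2d}(1+2d)\le1$. Multiply
over $j>\tau$ and use Markov's inequality. This gives
\[
\Pr(v\in R,\ \bar\alpha_v(\tau)<\Lambda\mid\F_\tau)\le q_v(\tau)^{3/2}e^{2\Lambda}.
\]
When $q_v(\tau)<4\gamma e^{2\Lambda}$, the right side is at most
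$2e^{-\Lambda/2}q_v(\tau)\le e^{-s}q_v(\tau)$. Now take expectations.
\end{enumerate}
Summing over $v$ proves the lemma.
\end{proof}

Let $\lambda=1/(32\Lambda)$, $\Gamma=e^{s/4}$, $x=\lambda\Lambda p_*e^{-1/4}$ and
$x_0=\Gamma/(4\Delta)$. Since $x\ge e^{-66s}$ and $\ln\Delta\ge81s^2$, we have
$x_0\le x^s$.\\

\noindent\textbf{Algorithm GUESS:} If $\E|I|\le N/\Gamma$, run the greedy
strategy. Otherwise maintain $s$ independent trials and proceed as follows.
\begin{enumerate}
\item In each trial, after step $t=0,1,\dots$ is revealed, draw a Poisson process
of rate $\lambda$ on $\{t\}\times[0,2\Lambda)$. Attach to each point an independent
sample $J$ from the law of $I$ given $\F_t$.
\item A regular cell $v$ \emph{wins} a trial if all of the following hold:
\begin{enumerate}
\item $W_v$ contains exactly one point $(t,y)$ of the trial;
\item this point lies in $K_v$, and its sample contains $v$;
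\item a fresh coin with success probability
$(p_*/p_v(t))e^{-\lambda(8\Lambda-|W_v|)}$ succeeds.
\end{enumerate}
\item A regular cell that wins all $s$ trials becomes a \emph{candidate} with
probability $x_0/x^s$. Accept a call if its cell is a candidate and no neighbor
became a candidate earlier.
\end{enumerate}

\begin{lem}\label{lem:guess}
In expectation, GUESS accepts at least $\E|I|/\rho$ calls.
\end{lem}
\begin{proof}
The greedy strategy accepts at least $|R|/(\Delta+1)$ calls, which settles the
case $\E|I|\le N/\Gamma$. So assume $N<\Gamma\,\E|I|$, and condition on the
sequence. A regular cell wins a trial with probability
\[
e^{-\lambda|W_v|}\sum_{t:\,k_v(t)>0}\lambda k_v(t)\,p_v(t)\cdot
\frac{p_*}{p_v(t)}e^{-\lambda(8\Lambda-|W_v|)}=x .
\]
It is therefore a candidate with probability $x_0$.

Suppose that adjacent cells $u,v$ both win a trial. No sample contains both, so
the point of $v$ lies in $K_v\setminus W_u$ and the point of $u$ lies in
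$K_u\setminus W_v$. These two sets are disjoint. Hence both win with probability
at most
\[
(\lambda p_*)^2|K_v\setminus W_u|\,|K_u\setminus W_v| .
\]
This is always at most $e^{1/2}x^2$. For tied cells it is at most
$e^{1/2}x^2/4\le e^{-1/2}x^2$, by Lemma~\ref{lem:tied}.

Now average over the sequence. In expectation at most $\Delta N/2$ edges have both
ends requested, and at most $e^{-s}\Delta N/2$ of these are not tied. So the
expected number of edges between candidates is at most
\[
x_0^2\big(e^{-s/2}+e^{s/2}e^{-s}\big)\Delta N/2
\le x_0^2\Delta\,\E|I|/\Gamma=x_0\E|I|/4 .
\]
By Lemma~\ref{lem:regular}, the expected number of candidates is at least
$x_0(1-3e^{-3s/4})\E|I|\ge x_0\E|I|/2$. The expected benefit is thus at least
$x_0\E|I|/4\ge\E|I|/\rho$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $G$ have maximum degree at most $\Delta$, where $\Delta$ is sufficiently large,
and let $\rho=\Delta/2^{\Theta(\sqrt{\log\Delta})}$ be as above. There is a
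deterministic algorithm with $O(\sigma)\le(\rho+1)A(\sigma)+\beta$ for all $\omega$
and $\sigma$, where $\beta$ depends only on $G$ and $\Delta$. For every $\omega$
there is also a randomized algorithm with $O(\sigma)\le(\rho+1)\E A(\sigma)$ for
all $\sigma$.
\end{thm}
\begin{proof}
Write $\ind(Z)$ for the independence number of the subgraph induced by $Z$. With
one frequency and distinct cells there are finitely many sequences and finitely
many deterministic algorithms. By Lemma~\ref{lem:guess} and the minimax theorem,
some mixture of these algorithms accepts at least $\ind(R)/\rho$ calls on every
sequence. The game has integer payoffs, so the mixture can be taken rational.
We may therefore take it to be uniform on a list $A_1,\dots,A_M$.

Form $\lfloor\omega/M\rfloor$ groups of $M$ frequencies. In each group, the $j$th
frequency is managed by its own copy of $A_j$. A call visits the groups in order.
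The first time that a call from cell $v$ reaches a group, $v$ is presented to the
$M$ copies there. Each copy that accepts $v$ reserves its frequency for $v$. A call
takes an unused frequency reserved for its cell in the current group if there is
one, and otherwise moves on. After the last group it is rejected.

Let $Z$ be the set of cells in which some call is rejected. Every cell of $Z$
reaches every group, so each group makes at least $M\ind(Z)/\rho$ reservations.
A cell has unused reservations only in the last group that it reaches. Therefore
\[
A(\sigma)\ge\lfloor\omega/M\rfloor M\ind(Z)/\rho-Mn .
\]
All calls outside $Z$ are accepted, so $O(\sigma)\le\omega\ind(Z)+A(\sigma)$.
Together these give $O(\sigma)\le(\rho+1)(A(\sigma)+Mn)$.

For the randomized algorithm, use $\omega$ groups of one frequency, each managed by
an independently chosen random $A_j$. No reservation stays unused, and the input
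to a group is independent of that group's choice. Hence
$\E A(\sigma)\ge\omega\,\E\ind(Z)/\rho$, and the same bound on $O(\sigma)$ finishes
the proof.
\end{proof}

\section{Call Control in Triangle-Free Networks}\label{sec:lower}

We now prove the matching lower bound. Notation from Section~\ref{sec:upper} is
not carried over.

The adversary picks a leaf $\pi$ of a large tree and reveals the path to it one
step at a time. A cell is described by a function $f$ from the leaves to
$\{0,\pm1\}$. It receives calls if $f(\pi)\ne0$, before the sign of $f(\pi)$ is
revealed. The cells with $f(\pi)=1$ form an independent set. To avoid conflicts,
an algorithm would like neighboring cells to use a common guess for $\pi$. We
arrange that a guess can only be attached to the few special times that define a
cell, and that each guess greatly lowers the acceptance rate. So there are few
guesses, and many edges lead to cells that share none of them.

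The special times come from the following lemma, which is known~\cite{JSC}. We
include a short proof.

\begin{lem}\label{lem:ramsey}
For all $K\le M$ and $\xi>0$ there is a random increasing $M$-tuple $T$ of positive
integers, with finitely many values and rational probabilities, with the following
property. For any two $K$-sets of positions $U,U'$, the laws of the subtuples $T_U$
and $T_{U'}$ have total variation distance at most $\xi$.
\end{lem}
\begin{proof}
We may ignore rationality, by halving $\xi$ and perturbing. Suppose that no such
tuple exists in $\{1,\dots,n_0\}$. The minimax theorem gives weights
$w_{U,U'}\ge0$ of sum $1$, and $[0,1]$-valued functions $g_{U,U'}$ on $K$-sets, such
that every $T$ satisfies
\[
\sum_{U,U'}w_{U,U'}\big(g_{U,U'}(T_U)-g_{U,U'}(T_{U'})\big)>\xi .
\]
Color each $K$-set by the vector of the values $\lfloor g_{U,U'}/\xi\rfloor$. The
number of colors is bounded independently of $n_0$. For large $n_0$, Ramsey's
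theorem gives a monochromatic $M$-set, and it violates the inequality.
\end{proof}

\noindent\textbf{Levels and Slots:}

Let $r=4^S$ be sufficiently large, and put $\kappa=r^{-3}$ and $m=2^{8r^2}$. There
are $k$ \emph{levels} $1,\dots,k$, divided in this order into \emph{scales}
$S,S-1,\dots,0$. Put $e_s=r/2^s\ge\sqrt r$.
\begin{itemize}
\item For $s\ge1$, scale $s$ consists of $16^s$ consecutive \emph{blocks} of $e_s$
levels each. For these levels $p_i=1/2$.
\item Scale $0$ is one block, consisting of the single level $k$. For this level
$p_k=2^{-r}$.
\end{itemize}
In both cases the product of $p_i$ over a block of scale $s$ is $2^{-e_s}$. Put
$p=\prod_ip_i$ and $p_D=\prod_{i\in D}p_i$. The \emph{weight} of a level is its
scale. Let $\D$ be the family of sets of levels that contain $k$ and have total
weight at most $14r$. Scale $s\ge1$ has $8^sr$ levels, so
\begin{equation}\label{eq:family}
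|\D|\le16^{14r}\prod_{s=1}^S(1+16^{-s})^{8^sr}\le2^{58r},
\qquad p_D\ge2^{-15r}\quad(D\in\D).
\end{equation}

Take $T=(t_1,\dots,t_{2km+1})$ from Lemma~\ref{lem:ramsey}, with $K=k+2$ and
$\xi=(\kappa e^{-r^2}/(32km))^2$. The $j$th \emph{slot} is the integer interval
$[t_{2j-1},t_{2j+1})$, and its \emph{center} is $t_{2j}$. The first $m$ slots belong
to level $1$, the next $m$ to level $2$, and so on. Let $H$ be the largest possible
value of $t_{2km+1}$. We work in the complete $m$-ary tree of depth $H$, and write
$x|t$ for the ancestor of $x$ at depth $t$.\\

\noindent\textbf{Types and Strategies:}

A \emph{template} consists of $T$ and the following independent choices.
\begin{itemize}
\item Each level $i$ \emph{picks} one of its $m$ slots uniformly. Let $c_i$ be the
index of this slot and $a_i$ its center.
\item Each node $y$ of depth $a_i$ gets a bit $h_i(y)$, equal to $1$ with
probability $p_i$.
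\item Each leaf $x$ gets a uniform sign $z(x)$.
\end{itemize}
The \emph{type} of the template is $\tau=(b,f)$, where
\[
b=a_k,\qquad f(x)=z(x)\prod_{i=1}^kh_i(x|a_i).
\]
For $D\in\D$, a \emph{$D$-pair} consists of a template and a second template
obtained from it by resampling $(c_i,h_i)$ for $i\in D$ and negating all signs. The
two templates have the same law, and their types satisfy
\begin{equation}\label{eq:opposite}
f(x)f'(x)\le0\qquad\text{for every leaf }x .
\end{equation}

Let $\pi$ be a uniform leaf. A type is \emph{active} if $f(\pi)\ne0$, which depends
on $\pi$ only through $\pi|b$. For every $\pi$, a template is active with
probability $p$, and both members of a $D$-pair are active with probability
$pp_D$. A \emph{strategy} is a function $\phi(\tau,\pi)\in[0,1]$ that vanishes on
inactive types and depends on $\pi$ only through $\pi|b$.

Let $X$ consist of $\pi$ and a template conditioned to be active, and let $P$ be its
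law. The conditioning merely sets the bits $h_i(\pi|a_i)$ to $1$. From now on,
``bit'' refers to the other, random, bits. Let $(X,X')$ be the corresponding
objects for a $D$-pair conditioned to have both members active, and write $\E_D$
for expectation over this pair. Both $X$ and $X'$ have law $P$.

Fix a strategy $\phi$ with
\[
\eps:=\E\phi(X)\ge e^{-r^2}.
\]
Our aim, reached in Lemma~\ref{lem:conflict}, is to find $D\in\D$ with
$\E_D[\phi(X)\phi(X')]\ge2^{-O(r)}\eps^2$.

The \emph{branching time} $\theta(y)$ of a node $y$ is the depth of its deepest
common ancestor with $\pi$. Let $\psi(X)$ be the average of $\phi(X)$ over the signs
$z(x)$ with $\theta(x)>b$. Then $\E\psi=\eps$, and $\psi$ is a function of
$(a,\pi,h,z)$ that does not otherwise depend on $T$ or $c$. The next lemma is where
we use that a strategy cannot see the future.

\begin{lem}\label{lem:future}
For every $D\in\D$ we have
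$\big|\E_D[\phi(X)\phi(X')]-\E_D[\psi(X)\psi(X')]\big|\le2/\sqrt m$.
\end{lem}
\begin{proof}
The event $b=b'$ has probability $1/m$, and the two other cases are symmetric.
Condition on $T,c,c'$ with $b<b'$, on $\pi|b$, and on the bits of $X$. Then
$\phi(X)$ is a fixed function of $z$, say $\sum_U\hat\phi(U)\prod_{x\in U}z(x)$, with
$\sum_U\hat\phi(U)^2\le1$.

Call a set $U$ of leaves \emph{visible} if it contains a leaf below $\pi|(b+1)$ and
lies in the support of $f'$. Since $\phi(X')$ involves only signs in this support,
Parseval's identity and the Cauchy--Schwarz inequality give
\[
\big|\E_z[(\phi-\psi)(X)\,\phi(X')]\big|\le
\Big(\sum_{U\text{ visible}}\hat\phi(U)^2\Big)^{1/2}.
\]
Suppose that $U$ meets the subtrees of exactly $l$ children of $\pi|b$. The node
$\pi|(b+1)$ is one of them with probability $l/m$. For $U$ to be visible, a
prescribed bit of $h'_k$ in each of the other $l-1$ subtrees must also equal $1$.
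So $U$ is visible with probability at most $l2^{1-l}/m\le1/m$. Replacing $\phi(X)$
by $\psi(X)$ thus changes the expectation by at most $1/\sqrt m$.

The signs averaged in $\psi(X')$ all lie below $\pi|(b+1)$, and $\psi(X)$ does not
depend on them. Hence replacing $\phi(X')$ by $\psi(X')$ causes no further change.
\end{proof}

\noindent\textbf{Locating the Guesses:}

Let $Q$ be the probability measure with density $\psi/\eps$ with respect to $P$. Its
relative entropy with respect to $P$ is at most $\ln(1/\eps)\le r^2$.

Divide the times before $t_{2km+1}$ into \emph{regions}. Region $S$ is $[0,t_1)$.
For $1\le s<S$, region $s$ is the union of the slots of scale $s+1$. Region $0$ is
the union of the slots of scales $1$ and $0$. A node, or its bit, belongs to the
region that contains its branching time.

For a block $\beta$ of scale $s$, let $Y_{s,\beta}$ be the bits of region $s$ at the
levels of $\beta$. Let $\B_{s,\beta}$ consist of $T,c,\pi$ and all bits except those
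of region $s$ at the levels of $\beta$ and later levels. The \emph{cost} of $\beta$
is the relative entropy of the $Q$-law of $Y_{s,\beta}$ given $\B_{s,\beta}$ with
respect to its $P$-law given $\B_{s,\beta}$, averaged under $Q$. By the chain rule,
the costs of the $16^s$ blocks of scale $s$ add up to at most $r^2$. Choose a block
$\beta_s$ of cost at most $r^2/16^s$, and write $Y_s=Y_{s,\beta_s}$ and
$\B_s=\B_{s,\beta_s}$.

Let $\W$ consist of $T,c,\pi$ and, for every $s$, the bits of region $s$ at levels
before $\beta_s$. Note that $\B_s$ contains $\W$ and all $Y_{s'}$ with $s'\ne s$.

Let $x$ be a leaf of region $s$ with $\theta(x)<b$. We say that $x$ \emph{passes} if
$h_i(x|a_i)=1$ for all $i\in\beta_s$. These bits belong to $Y_s$, and they have
branching time $\theta(x)$. Under $P$, the leaf passes with probability $2^{-e_s}$.

Consider the following deterministic procedure. It knows $\W$, and initially no time
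is \emph{marked}.
\begin{enumerate}
\item Find the first leaf $x$ such that $\theta(x)<b$, the time $\theta(x)$ is
unmarked, and
\[
Q(x\text{ passes}\mid\W,\text{ the answers so far})\ge\kappa .
\]
Stop if there is none, or if the conditioning event has $Q$-probability zero.
\item \emph{Query} whether $x$ passes. If it does, mark $\theta(x)$. Return to
step 1.
\end{enumerate}
No leaf is queried twice, so the procedure stops. Let $y_s$ be the number of marked
times in region $s$ at the end.

\begin{lem}\label{lem:marks}
$\E_Q\,y_s\le2r/8^s$ for every $s$.
\end{lem}
\begin{proof}
Work under $P$, given $\B_s$, and consider a query of a leaf $x$ in region $s$.
Answers in other regions reveal nothing further about $Y_s$. Earlier answers in
region $s$ with other branching times concern disjoint sets of bits. Earlier answers
with branching time $\theta(x)$ were all negative, so they are decreasing events.
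By Harris's inequality~\cite{Harris}, $x$ passes with conditional probability at
most $2^{-e_s}$.

Let $q_s$ be the number of queries in region $s$, and let
$\lambda=\ln(\kappa2^{e_s})$. For large $r$ we have $\lambda-1\ge e_s/2$. Each query
multiplies $\exp(\lambda y_s-\kappa q_s)$ by a factor of conditional mean at most
$(1+\kappa)e^{-\kappa}\le1$. Hence $\E_P[\exp(\lambda y_s-\kappa q_s)\mid\B_s]\le1$.
Given $\B_s$, both $y_s$ and $q_s$ are functions of $Y_s$. The variational
inequality for relative entropy therefore gives
\[
\E_Q[\lambda y_s-\kappa q_s]\le r^2/16^s .
\]
Under $Q$, each answer is positive with conditional probability at least $\kappa$,
so $\kappa\E_Qq_s\le\E_Qy_s$. Thus $\E_Qy_s\le2r^2/(16^se_s)=2r/8^s$.
\end{proof}

\begin{lem}\label{lem:slots}
With $Q$-probability at least $7/8$, no queried leaf has its branching time in an
unpicked slot.
\end{lem}
\begin{proof}
Fix a slot, lying in region $s$. Split it at its center into intervals $J_1,J_2$,
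and put $J=J_1\cup J_2$. For an interval $J'$, let $\psi_{J'}$ be the average of
$\psi$ over the bits at the levels of $\beta_s$ with branching time in $J'$.

Condition on a value of $c$ that leaves the slot unpicked. The average of
$\psi_{J'}^2$ over $\pi,h,z$ is a $[0,1]$-valued function of $a_1,\dots,a_k$ and the
two endpoints of $J'$. For $J'=J_1,J_2,J$, these $k+2$ numbers form subtuples of $T$,
and the two endpoints have the same positions relative to the $a_i$ in all three.
Lemma~\ref{lem:ramsey} and orthogonality give
\begin{equation}\label{eq:close}
\E[(\psi_{J_2}-\psi_J)^2\mid c]=\E[\psi_{J_2}^2\mid c]-\E[\psi_J^2\mid c]\le\xi ,
\end{equation}
and the same holds for $J_1$.

Let $F$ be the event that the slot is unpicked, some query has branching time in
$J$, and the first such query has branching time in $J_1$. Let $F^+\subseteq F$ be
the event that this query is answered positively. Neither $F$ nor the identity of
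the queried leaf depends on the bits averaged in $\psi_J$. The event $F^+$ does not
depend on the bits averaged in $\psi_{J_2}$. By the rule for queries and
\eqref{eq:close},
\[
\kappa\,\E[\psi\one_F]\le\E[\psi\one_{F^+}]=\E[\psi_{J_2}\one_{F^+}]
\le\E[\psi_J\one_{F^+}]+\sqrt\xi=2^{-e_s}\E[\psi\one_F]+\sqrt\xi .
\]
Since $2^{-e_s}\le\kappa/2$, we get $Q(F)\le2\sqrt\xi/(\kappa\eps)$. The same argument
applies with $J_1$ and $J_2$ exchanged. Summing over the $km$ slots gives at most
$4km\sqrt\xi/(\kappa\eps)\le1/8$.
\end{proof}

\noindent\textbf{Forcing Conflicts:}

The next lemma says that two densities cannot avoid each other if each coordinate
is unlikely to be relevant to them. For a probability density $g$ with respect to
the law of $\zeta$, write $\Ent g=\E_\zeta[g\ln g]$.

\begin{lem}\label{lem:mix}
Let $\zeta=(\zeta_j)$ be finitely many independent variables with finite ranges,
and let $\iota$ act on each coordinate by a bijection that preserves its law. Let
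$(R,g)$ be a random pair, where $R$ is a set of coordinates and $g$ is a density
that depends only on $\zeta_R$. Suppose that $\Pr(j\in R)\le\eta$ for all $j$, and put
$L=\E\Ent g$. If $(R',g')$ is an independent copy, then
\[
\E\,\E_\zeta[g(\zeta)g'(\iota\zeta)]\ge\big(1-\sqrt{2\eta L}\big)_+^2 .
\]
\end{lem}
\begin{proof}
Write $g_U=\E_\zeta[g\mid\zeta_U]$. The chain rule writes $\Ent g=\sum_j\ell_j$, where
$\ell_j\ge0$ is the conditional relative entropy of coordinate $j$ given the earlier
ones. By convexity $\Ent g_U\le\sum_{j\in U}\ell_j$, as in Shearer's lemma. Put
$U=R\cap R'$. Then $g_U=g_{R'}$, so $\E\Ent g_U\le\eta L$.

Let $\delta$ and $\delta'$ be the total variation distances of $g_U$ and $g'_U$ from
the density $1$. By Pinsker's inequality, $\E\delta=\E\delta'\le\sqrt{\eta L/2}$.
Given $\zeta_U$, the two factors $g(\zeta)$ and $g'(\iota\zeta)$ are independent. Hence
\[
\E_\zeta[g(\zeta)g'(\iota\zeta)]=\E_\zeta[g_U(\zeta)g'_U(\iota\zeta)]
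\ge\big(\E_\zeta\min\{g_U(\zeta),g'_U(\iota\zeta)\}\big)^2\ge(1-\delta-\delta')_+^2 .
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:conflict}
For every strategy $\phi$ with $\eps=\E\phi(X)\ge e^{-r^2}$, there is $D\in\D$ such
that $\E_D[\phi(X)\phi(X')]\ge2^{-117r}\eps^2$.
\end{lem}
\begin{proof}
\emph{Choosing $D$.} Lemma~\ref{lem:marks} gives $\E_Qy_S\le2/\sqrt r$ and
$\E_Q\sum_{s<S}(s+1)y_s\le3r$. By Markov's inequality and Lemma~\ref{lem:slots}, with
$Q$-probability at least $1/2$ all marked times lie in picked slots and
$\sum_{s<S}(s+1)y_s\le12r$. In that case the levels that own these slots have total
weight at most $12r$. The blocks $\beta_0,\dots,\beta_S$ have total weight
$\sum_sse_s\le2r$. So all these levels together form a member of $\D$.

By \eqref{eq:family}, there are a fixed $D\in\D$ containing every $\beta_s$ and an
event $F$ with $Q(F)\ge2^{-58r-1}$, on which every marked time lies in the picked
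slot of a level of $D$. The event $F$ is determined by $\W$ and the answers. Put
\[
\tilde\psi=\psi\one_F,\qquad
\tilde\eps=\E\tilde\psi\ge2^{-58r-1}\eps\ge e^{-2r^2},\qquad
\tilde Q=Q(\cdot\mid F).
\]

\emph{Splitting the variables.} Write $X=(\C,V,\zeta)$, where
\begin{itemize}
\item $\C$ consists of $T$, $\pi$, the $c_i$ with $i\notin D$, and the bits of $\W$ at
levels outside $D$;
\item $V$ consists of $(c_i,h_i)$ for $i\in D$;
\item $\zeta$ consists of all signs and of the remaining bits. A remaining bit of
region $s$ lies at a level outside $D$ and after $\beta_s$.
\end{itemize}
Under $P$ and given $\C$, the coordinates of $\zeta$ are independent of each other and
of $V$. Moreover $X'=(\C,V',\iota\zeta)$, where $V'$ is a conditionally independent
copy of $V$ and $\iota$ negates the signs. The pair $(\C,V)$ determines $\W$, every
$Y_s$, and the event $F$.

To each coordinate $j$ of $\zeta$ assign a leaf $x_j$. For a sign $z(x)$ take $x$, and
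for a bit $h_i(y)$ take the first leaf below $y$. Let $R=R(\C,V)$ be the set of those
$j$ for which either $\theta(x_j)=b$, or $\theta(x_j)<b$ and $x_j$ passes.

Given $(\C,V)$, the function $\tilde\psi$ depends only on $\zeta_R$. Indeed, if
$\theta(x_j)>b$, then $j$ is a sign that was averaged out in $\psi$. If $x_j$ does not
pass, then $f$ vanishes on all leaves at or below the node that carries coordinate
$j$, whatever the value of $\zeta$.

\emph{Each coordinate is rarely in $R$.} Put $\gamma=\E[\tilde\psi\mid\C]$, and
consider a value of $\C$ with $\gamma>0$. The time $\theta(x_j)$ is determined by $\C$
and lies in at most one slot. A given slot of a level in $D$ is picked with
probability $1/m$ under $P(\cdot\mid\C)$, and hence with probability at most
$1/(m\gamma)$ under $\tilde Q(\cdot\mid\C)$.

Suppose that $F$ holds and $\theta(x_j)$ is not in the picked slot of a level of $D$.
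Then $\theta(x_j)\ne b$, and $\theta(x_j)$ is unmarked. Since the procedure has
stopped, the probability that $j\in R$, given $\W$ and all answers, is at most
$\kappa$ under $Q$. The same holds under $\tilde Q$, because these data determine $F$.
As $\W$ determines $\C$, we conclude that
\[
\tilde Q(j\in R\mid\C)\le\eta:=\kappa+\frac1{m\gamma},\qquad
\E_{\tilde Q}\,\eta\le\kappa+\frac1{m\tilde\eps}\le2\kappa .
\]

\emph{Conclusion.} Given $\C$, draw $V$ from $\tilde Q(\cdot\mid\C)$ and put
$g=\tilde\psi(\C,V,\cdot)/\E_\zeta\tilde\psi(\C,V,\zeta)$. Let $L=L(\C)$ be the mean of
$\Ent g$. The chain rule gives $\E_{\tilde Q}L\le\ln(1/\tilde\eps)\le2r^2$. Apply
Lemma~\ref{lem:mix} for each $\C$, and then the Cauchy--Schwarz inequality twice:
\begin{align*}
\E_D[\psi(X)\psi(X')]&\ge\E\Big[\gamma^2\big(1-\sqrt{2\eta L}\big)_+^2\Big]
\ge\Big(\E\big[\gamma\big(1-\sqrt{2\eta L}\big)_+\big]\Big)^2\\
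&\ge\tilde\eps^{\,2}\Big(1-\sqrt{2\,\E_{\tilde Q}\eta\;\E_{\tilde Q}L}\Big)_+^2
\ge\tilde\eps^{\,2}\big(1-\sqrt{8/r}\big)^2\ge2^{-116r-4}\eps^2 .
\end{align*}
Lemma~\ref{lem:future} now gives the result, since
$2/\sqrt m\le2^{-117r}e^{-2r^2}$ for large $r$.
\end{proof}

It remains to turn the types into a network of small degree.

\begin{thm}\label{thm:lower}
There is a constant $C$ such that, for all sufficiently large $\Delta$ and every $g$,
some network of maximum degree at most $\Delta$ and with no cycle shorter than $g$
has the following property. For every $\omega$, every randomized online algorithm
has competitive ratio at least $\Delta/2^{C\sqrt{\log\Delta}}$. The same bound holds
for the asymptotic competitive ratio.
\end{thm}
\begin{proof}
Let $d=\lfloor\Delta/20\rfloor$, and let $r$ be the least power of $4$ with
$r^2\ge\ln d$. Thus $r<4\sqrt{\ln d}$. Let $\mu$ be the law of the type of a template.
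It has finite support and rational probabilities.

\emph{The network.} For a suitable large $n$, create $n\mu(\tau)$ cells of each type
$\tau$. Draw $dn$ edges independently, as follows. Choose $D\in\D$ uniformly, sample
a $D$-pair, and join uniformly chosen cells of the two types. Each endpoint is
uniform among the $n$ cells. Delete all cells of degree greater than $\Delta$. Also
delete one cell from every loop, every pair of parallel edges, and every cycle
shorter than $g$.

Give a cell of type $(b,f)$ the value $\Pr_\pi(f(\pi)=1)$. The total value is $np/2$.
A cell has degree above $\Delta$ with probability at most $1/10$. So with probability
at least $3/4$, these cells have total value at most $np/5$. One draw joins a given
pair of cells with probability $O(n^{-2})$, where the constant does not depend on
$n$. The expected number of loops, parallel pairs and short cycles is therefore
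bounded as $n\to\infty$. Hence, with probability at least $2/3$ for large $n$,
\begin{equation}\label{eq:value}
\text{the remaining cells have total value at least }np/4 .
\end{equation}

For every $\pi$, exactly $np$ of the original cells are active. For a set $U$ of
these cells, let $e(U)$ be the probability that one draw has both ends in $U$. The
set spans no drawn edge with probability at most $\exp(-dn\,e(U))$. Since
$\sum_Ud^{-|U|}\le e^{np/d}$, a union bound shows the following with probability at
least $1-m^He^{-np/d}$. For every $\pi$, every set $U$ of active cells that spans no
edge satisfies
\begin{equation}\label{eq:sparse}
dn\,e(U)\le|U|\ln d+2np/d .
\end{equation}
Fix a network for which both \eqref{eq:value} and \eqref{eq:sparse} hold.

\emph{The calls.} Choose $\pi$ uniformly. In stage $t=1,\dots,H$, send $\omega$ calls
to each remaining active cell whose type has $b=t$, in a fixed order. By
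\eqref{eq:opposite}, the cells with $f(\pi)=1$ are independent. So \eqref{eq:value}
gives $\E O(\sigma)\ge\omega np/4$.

Fix a deterministic algorithm and one frequency. Let $U_\pi$ be the set of cells in
which that frequency is used. Let $\phi(\tau,\pi)$ be the fraction of the
$n\mu(\tau)$ cells of type $\tau$ that lie in $U_\pi$. The calls up to the end of
stage $b$ depend only on $\pi|b$, so $\phi$ is a strategy. With $\eps=\E\phi(X)$ we
have
\[
\E|U_\pi|=np\,\eps,\qquad
\E\,e(U_\pi)=\frac1{|\D|}\sum_{D\in\D}pp_D\,\E_D[\phi(X)\phi(X')].
\]
Suppose that $\eps\ge1/d$. Then $\eps\ge e^{-r^2}$, and Lemma~\ref{lem:conflict},
\eqref{eq:family} and \eqref{eq:sparse} give
\[
2^{-190r}p\,\eps^2\le\E\,e(U_\pi)\le\frac pd\Big(\eps\ln d+\frac2d\Big)
\le\frac{p\,\eps(\ln d+2)}d .
\]
So in all cases $\eps\le2^{191r}/d$. Sum over the frequencies and average over the
coins of a randomized algorithm. This gives $\E A(\sigma)\le\omega np\,2^{191r}/d$.

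Put $\rho_0=d/(8\cdot2^{191r})$. Averaging over $\pi$, we find a sequence with
\[
O(\sigma)-\rho_0\,\E A(\sigma)\ge\omega np/8 .
\]
Its ratio is at least $\rho_0=\Delta/2^{O(\sqrt{\log\Delta})}$, and its optimum tends
to infinity with $\omega$. This proves both statements.
\end{proof}

By \eqref{eq:opposite}, the cells that receive calls in this proof induce a bipartite
graph. If $\omega$ is even, we may send only $\omega/2$ calls to each of them. The
offline algorithm then accepts every call, while the bound on the online algorithm
is unchanged. So, up to a constant factor, the lower bound holds even on sequences
that the network could serve completely.

\section{Concluding Remarks}

For large $\Delta$, the optimal competitive ratio of call control in known networks
of maximum degree $\Delta$ is $\Delta/2^{\Theta(\sqrt{\log\Delta})}$. This holds for
deterministic algorithms in the asymptotic sense, and for randomized algorithms with
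any number of frequencies. It remains true when the networks are required to be
triangle-free.

We have not tried to optimize the constants in the exponent, and two further
questions remain. First, our algorithm is obtained from $G$ by solving a very large
linear program, and we do not know whether its ratio can be achieved in polynomial
time. Second, our lower bound uses Ramsey's theorem, so its networks are enormous
compared with their degree. It would be interesting to determine the optimal ratio
when the number of cells is at most exponential in $\Delta$.

\end{document}
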